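\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title{Quadratically Regularised Optimal Transport:\\ locality of the optimal potentials on arbitrary point clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
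Transporting a point cloud to itself with a quadratic penalty produces a sparse graph, in which the dual potential acts as an adaptive bandwidth. This potential solves a global optimisation problem, and we ask how much it depends on distant data. We prove that an arbitrary modification of the data $n$ edges away from a point changes the potential there by a relative amount at most $Ce^{-cn}$. We also prove that the bandwidths are Lipschitz functions of the pairwise distances. The constants depend only on the doubling dimension of the data. They do not depend on the sample size, the regularisation, the weights or the ambient dimension. It follows that every nonzero locally finite measure has exactly one potential, with no growth condition. This identifies the local limit of the graph of a random sample in the bounded degree regime.
\end{abstract}

\section{Introduction and main results}

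\subsection{Self-transport with a quadratic penalty}

Given $x_1,\dots,x_N\in\R^p$ and $\eps>0$, quadratically regularised optimal transport (QOT) minimises
\[
\frac12\sum_{i,j}\pi_{ij}\|x_i-x_j\|^2+\frac\eps2\sum_{i,j}\pi_{ij}^2
\]
over nonnegative matrices whose rows and columns sum to $1/N$. By duality \citep{lorenz,nutz}, the minimiser is $\pi^\star_{ij}=\eps^{-1}[u^\star_i+u^\star_j-\frac12\|x_i-x_j\|^2]_+$ for a potential $u^\star$. With $v=2u^\star$ and $\mu=\frac{N}{2\eps}\sum_i\delta_{x_i}$, the marginal constraints become
\begin{equation}\label{eq:main}
\int\big[v(x)+v(y)-\|x-y\|^2\big]_+\diff\mu(y)=1 .
\end{equation}
Self-transport of a probability measure $\mathbb P$, penalised in $L^2(\mathbb P\otimes\mathbb P)$, gives the same equation with $\mu=\mathbb P/(2\eps)$. Both $N$ and $\eps$ are thus absorbed in $\mu$.

We study \eqref{eq:main} for any nonzero locally finite Borel measure $\mu$, and impose it at every $x\in\R^p$. We shall see that Borel solutions are positive, and we call $r_\mu=\sqrt v$ a \emph{bandwidth} of $\mu$. The QOT graph joins $x$ and $y$ when $\|x-y\|^2<r_\mu(x)^2+r_\mu(y)^2$.

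\subsection{How far does the potential see?}

\citet{matsumoto} proposed this graph as a substitute for nearest neighbour graphs. \citet{mz} analysed its Laplacian after replacing $u^\star$ by a constant, which they derived for uniform samples on a $d$-dimensional manifold when $N^{1-2/d}\ll\eps\ll N^2$. They also suggested that the exact plan performs well because $u^\star$ adapts to the data better than a fixed bandwidth.

The usual adaptive bandwidth is the distance to the $k$-th nearest neighbour. On every data set, it is determined by nearby points, and it moves by at most $\delta$ when all distances do. Neither property is apparent for $r_\mu$. Raising the potential at one point forces it down at the neighbours, then up at their neighbours, and so on. Indeed, \citet{zmms}, who study a variant without self-loops, count the presence of global information in the potential among the strengths of the method. Our question is whether $r_\mu$ is nevertheless local and stable on every data set.

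We are not aware of earlier work on the influence of distant data in this problem. The closest stability result is due to \citet{gn-stab}, building on the error bound of \citet{gnr}. They show that the potentials are locally Lipschitz in the marginals, for the $W_1$ distance, two different marginals and general Lipschitz costs. One marginal must have a density bounded above and below on a convex set, and the constants blow up as $\eps\to0$. Estimates that are uniform for small $\eps$ are known for the regularity of the potentials and the shape of the support when the marginals have regular densities \citep{gk,gn-geo}. For self-transport, \citet{wx} determine the order of the longest edge.

\subsection{Main contributions and outline}

The answer is positive. Theorem~\ref{thm:local} states that if $\mu$ and $\nu$ coincide outside a set lying $n$ edges away from $x$ and at Euclidean distance $R$, then
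\[
\frac{|r_\mu(x)-r_\nu(x)|}{\rho(x)}\le Ce^{-cn}\Big(1+\frac{R}{\rho(x)}\Big)^{-c},\qquad \rho=\max(r_\mu,r_\nu).
\]
The modification need not be small, and nothing is assumed about the masses. In particular, adjacent points may have bandwidths of very different sizes, which is the main difficulty of the proof. The same theorem gives existence and uniqueness for infinite measures. Theorem~\ref{thm:lip} states that changing all pairwise distances by at most $\delta$ changes all bandwidths by at most $C\delta$. Two further consequences concern the constant ansatz of \citet{mz}. Corollary~\ref{cor:res} shows that a trial potential which nearly meets the constraints is pointwise close to the optimum. Corollary~\ref{cor:poisson} shows that at the scaling $\eps\asymp N^{1-2/d}$ the potential has a random limit, which it identifies.

Section~\ref{sec:general} collects properties of the solutions of \eqref{eq:main}. Section~\ref{sec:linear} inverts the linearised constraints, and Section~\ref{sec:main} proves the theorems. The examples of Section~\ref{sec:ex} show that exponential decay in $n$ and polynomial decay in $R$ are the correct forms. We do not try to optimise the constants.

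\subsection{Setting and notation}

Balls $B(x,R)$ are closed. For an integer $D\ge1$, a set is \emph{$D$-doubling} if its intersection with any ball of radius $R$ can be covered by $2^D$ balls of radius $R/2$. That intersection is then covered by $(2R/h)^D$ balls of radius $h\le R$. Every subset of $\R^p$ is $3p$-doubling. Every subset of a compact smooth submanifold is $D$-doubling with $D$ depending only on the submanifold. We impose this condition on supports, and the measures themselves need not be doubling. The constants $C,c>0$ depend only on $D$ and may change from line to line.

For a function $t\ge0$ and a measure $\omega$, set
\[
k_t(y,z)=t(y)^2+t(z)^2-\|y-z\|^2,\qquad \Sigma^\omega_t(y)=\int[k_t(y,z)]_+\diff\omega(z),
\]
so that \eqref{eq:main} reads $\Sigma^\mu_{r_\mu}=1$. If $t$ is $1$-Lipschitz, then
\begin{equation}\label{eq:edge}
k_t(y,z)\le 2t(y)t(z),\qquad\text{and}\qquad k_t(y,z)\ge0\ \Longrightarrow\ \|y-z\|\le t(y)+t(z).
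\end{equation}
\emph{Rescaling by $L$} means dividing all lengths, including $t$, by $L$ and multiplying all masses by $L^2$. It leaves the row sums $\Sigma$ unchanged.

\section{The potentials of a general measure}\label{sec:general}

The first lemma uses the barycentre of the neighbours of a point. \citet[Lemma~3.6]{wx} use the same barycentre to bound the gradient of the potential by the length of the longest edge. We need a pointwise estimate.

\begin{lem}\label{lem:lip}
Let $v$ be a real Borel function satisfying \eqref{eq:main} at all points of a closed set $E\supseteq\spt\mu$. Then $v>0$ and $\sqrt v$ is $1$-Lipschitz on $E$.
\end{lem}

\begin{proof}
Write $k(y,z)=v(y)+v(z)-\|y-z\|^2$ and fix $x\in E$. Let $S_j=\{y\in E:0<k(x,y)\le j,\ \|y\|\le j\}$, $M_j=\mu(S_j)$ and $I_j=\int_{S_j}k(x,\cdot)\diff\mu$. Then $I_j\uparrow1$. Take $j$ with $I_j>1/2$, and let $\bar y$ be the $\mu$-barycentre of $S_j$. Integrating
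\[
k(y,z)=k(x,y)+k(x,z)-2v(x)+2(y-x)\cdot(z-x)
\]
over $S_j\times S_j$ and using \eqref{eq:main} at $y$ gives $M_j\ge2M_jI_j-2M_j^2v(x)+2M_j^2\|\bar y-x\|^2$. Hence $v(x)>\|\bar y-x\|^2$. For $x'\in E$, integrating
\[
k(x',y)=k(x,y)+v(x')-v(x)-\|x'-x\|^2+2(x'-x)\cdot(y-x)
\]
over $S_j$ then gives $v(x')\le(\sqrt{v(x)}+\|x'-x\|)^2+(1-I_j)/M_j$. Let $j\to\infty$.
\end{proof}

Call a positive $1$-Lipschitz function $\rho$ on $\R^p$ \emph{admissible} for $\omega$ if
\[
\omega\big(B(y,\rho(y)/2)\big)\le2\rho(y)^{-2}\qquad\text{for all }y\in\spt\omega .
\]
Since $k_\rho(y,\cdot)\ge\rho(y)^2$ on this ball, it suffices that $\Sigma_\rho^\omega\le2$ on $\spt\omega$. The maximum of two admissible functions is admissible.

\begin{lem}\label{lem:pack}
Let $\spt\omega$ be $D$-doubling, let $\rho$ be admissible and let $y\in\R^p$. Then
\begin{align}
\omega\big(B(y,R)\cap\{\rho\ge h\}\big)&\le C(1+R/h)^Dh^{-2} &&(R,h>0),\label{eq:pack}\\
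\int_{\{k_\rho(y,\cdot)\ge0,\ \rho\ge h\}}\rho\diff\omega\le \frac Ch,\qquad
\int_{\{\rho\ge h\}}[k_\rho(y,\cdot)]_+\diff\omega&\le \frac{C\rho(y)}h&&(h\ge\rho(y)/2),\label{eq:up}\\
\int_{\{\|z-y\|\ge R\}}[k_\rho(y,z)]_+\diff\omega(z)&\le \frac{C\rho(y)}R&&(R\ge2\rho(y)).\label{eq:tail}
\end{align}
\end{lem}

\begin{proof}
Cover $\spt\omega\cap B(y,R)$ by $C(1+R/h)^D$ balls of radius $h/4$. If one of them contains a point $z\in\spt\omega$ with $\rho(z)\ge h$, it lies in $B(z,\rho(z)/2)$ and has mass at most $2h^{-2}$. This proves \eqref{eq:pack}.

For $h\ge\rho(y)/2$, the points $z$ with $k_\rho(y,z)\ge0$ and $h\le\rho(z)<2h$ lie in $B(y,4h)$, so their mass is at most $Ch^{-2}$. Summing over $h,2h,4h,\dots$ gives the first part of \eqref{eq:up}, and \eqref{eq:edge} gives the second. In \eqref{eq:tail}, only points with $\rho(z)\ge R/2$ contribute.
\end{proof}

\begin{lem}\label{lem:exist}
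If $\mu_j\to\mu\neq0$ vaguely and $r_j$ is a bandwidth of $\mu_j$, then a subsequence of $(r_j)$ converges locally uniformly to a bandwidth of $\mu$. Every nonzero locally finite measure has a bandwidth.
\end{lem}

\begin{proof}
Equation \eqref{eq:main} and the positivity of $v$ give, for any measure $\mu$, any of its bandwidths and any ball,
\begin{equation}\label{eq:upper}
\big(r_\mu(x)^2-R^2\big)\,\mu(B(x,R))\le1 .
\end{equation}
Thus $r_j(0)$ is bounded, and by Lemma~\ref{lem:lip} a subsequence converges locally uniformly. The bound \eqref{eq:tail}, with $D=3p$, controls the tails of the integrals in \eqref{eq:main} uniformly in $j$. The equation therefore passes to the limit.

If $\mu$ has finite support, the function $v\mapsto\int v\diff\mu-\frac14\iint[v(x)+v(y)-\|x-y\|^2]_+^2\diff\mu\diff\mu$ on $\R^{\spt\mu}$ tends to $-\infty$ at infinity, because of the diagonal terms. A maximiser solves \eqref{eq:main} on $\spt\mu$. At any other point, \eqref{eq:main} is a scalar equation for $v(x)$ with a unique solution. Finally, every locally finite measure is a vague limit of finitely supported ones.
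\end{proof}

\section{The linearised constraints}\label{sec:linear}

We compare two functions $r$ and $s$ that approximately solve the equation for one measure $\omega$. Throughout this section we make the following assumptions.

\begin{assum}\label{as:1}
The measure $\omega$ is finite, with compact $D$-doubling support. A point $x\in\R^p$ is fixed and $E=\spt\omega\cup\{x\}$. The functions $r,s$ are positive and $1$-Lipschitz on $\R^p$, and $\Sigma^\omega_r,\Sigma_s^\omega\le2$ on $E$. We set $\rho=\max(r,s)$, which is admissible.
\end{assum}

\begin{assum}\label{as:2}
The symmetric Borel kernel $a:E\times E\to[0,1]$ vanishes where $k_\rho<0$, and
\[
a(y,z)\ge\frac{[\max(k_r,k_s)(y,z)]_+}{\rho(y)^2+\rho(z)^2}.
\]
\end{assum}

Below, $a$ will be a divided difference of the positive part, a device also used by \citet{gn-geo}. We make up for missing mass by a loop of weight $b=[1-\Sigma_r^\omega]_+$. For bounded Borel $f$ on $E$, define
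\begin{gather*}
m(y)=\int a(y,z)\diff\omega(z)+\frac{b(y)}{\rho(y)^2},\qquad
Af(y)=\frac1{m(y)}\Big(\int a(y,z)f(z)\diff\omega(z)+\frac{b(y)f(y)}{\rho(y)^2}\Big),\\
\HC f(y)=m(y)(\Id+A)f(y)=\int a(y,z)F(y,z)\diff\omega(z)+\frac{2b(y)f(y)}{\rho(y)^2},
\end{gather*}
where $F(y,z)=f(y)+f(z)$.

By \eqref{eq:up}, there is a power of two $K\ge2$, depending only on $D$, such that the points with $\rho(z)>K\rho(y)$ contribute at most $1/4$ to $\Sigma_r^\omega(y)$. At the other points, $[k_r(y,z)]_+\le(1+K^2)\rho(y)^2a(y,z)$. Hence, for $y\in E$,
\begin{equation}\label{eq:low}
\frac34\le b(y)+\int_{\{\rho\le K\rho(y)\}}[k_r(y,\cdot)]_+\diff\omega
\le C\Big(b(y)+\rho(y)^2\int_{\{\rho\le K\rho(y)\}}a(y,\cdot)\diff\omega\Big).
\end{equation}
In particular $1/m\le C\rho^2$. No matching upper bound on $m$ is available. The operator $A$ is Markov and reversible for the finite measure $\lambda=m\,\omega$, so it is a self-adjoint contraction of $L^2(\lambda)$.

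\subsection{Conditioning of the Newton Hessian}

The operator $\HC$ is a signless Laplacian. It is classical that such an operator is coercive when the graph is far from bipartite \citep{dr}, and that triangles can be used to show this \citep{bj}. Here the marginal constraints supply enough triangles.

\begin{prop}\label{prop:gap}
For all $f\in L^2(\lambda)$, $\int f\,\HC f\diff\omega\ge c\int f^2\diff\lambda$.
\end{prop}

\begin{proof}
The left side equals $\EC=\frac12\iint aF^2\diff\omega\diff\omega+2\int bf^2\rho^{-2}\diff\omega$. Put $J=\int f^2\rho^{-2}\diff\omega$ and $Q_z=B(z,\rho(z)/8)$. Call $z\in\spt\omega$ \emph{heavy} if $\omega(Q_z)\ge\tau\rho(z)^{-2}$, where $\tau=\tau(D)$ is fixed in Step~2. Let $J_{\rm h}$ be the part of $J$ coming from heavy points.

\smallskip\noindent\underline{\textit{Step 1: Heavy points.}}
One of $r,s$ equals $\rho$ at $z$, and so is at least $7\rho(z)/8$ on $Q_z$. Assumption~\ref{as:2} gives $a\ge(98-4)/162>1/2$ on $(Q_z\cap E)^2$. We have $2f(z)=F(z,y)+F(z,y')-F(y,y')$. Squaring and averaging over $y,y'\in Q_z$ gives, for heavy $z$,
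\[
\frac{f(z)^2}{\rho(z)^2}\le\frac4\tau\int (aF^2)(z,\cdot)\diff\omega+\frac{2\rho(z)^2}{\tau^2}\iint_{Q_z\times Q_z}aF^2\diff\omega\diff\omega .
\]
If $y\in Q_z$, then $\rho(z)\le8\rho(y)/7$ and $z\in B(y,\rho(y)/7)$. By admissibility, $\int_{\{z:\,y\in Q_z\}}\rho^2\diff\omega\le3$ for $y\in\spt\omega$. Integrating in $z$ yields $J_{\rm h}\le C(\tau^{-1}+\tau^{-2})\EC$.

\smallskip\noindent\underline{\textit{Step 2: All points.}}
Fix $y\in\spt\omega$. Consider the points $z\in\spt\omega$ that are not heavy and satisfy $k_r(y,z)>0$ and $\rho(y)/4\le\rho(z)\le K\rho(y)$. They are covered by $C$ balls of radius $\rho(y)/64$. A ball containing such a $z$ lies in $Q_z$, and so has mass at most $16\tau\rho(y)^{-2}$. By \eqref{eq:edge}, these points contribute at most $C\tau$ to $\Sigma_r^\omega(y)$. Choose $\tau$ so that this is at most $1/4$. Then \eqref{eq:low} gives
\[
\frac12\le b(y)+\int_{\Gamma(y)}[k_r(y,\cdot)]_+\diff\omega,\qquad
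\Gamma(y)=\{\rho<\rho(y)/4\}\cup\{z\text{ heavy}:\rho(z)\le K\rho(y)\}.
\]
Multiply by $f(y)^2\rho(y)^{-2}$ and integrate in $y$. In the double integral use $f(y)^2\le2F(y,z)^2+2f(z)^2$. The terms containing $b$ or $F$ are at most $C\EC$. In the remaining term, $\rho(y)^{-2}$ is at most $\rho(z)^{-2}/16$ on the first part of $\Gamma(y)$ and at most $K^2\rho(z)^{-2}$ on the second. Integrating first in $y$, with $\Sigma^\omega_r(z)\le2$, we obtain
\[
\tfrac12J\le C\EC+\tfrac14J+4K^2J_{\rm h}.
\]
Thus $J\le C\EC$.

\smallskip\noindent\underline{\textit{Step 3: The weight $m$.}}
By symmetry, the bound $f(z)^2\le2f(y)^2+2F(y,z)^2$ and \eqref{eq:up},
\[
\iint a(y,z)f(y)^2\diff\omega\diff\omega\le\iint_{\{\rho(z)\ge\rho(y)\}}a(y,z)\big(3f(y)^2+2F(y,z)^2\big)\diff\omega\diff\omega\le CJ+4\EC .
\]
The loops add at most $\EC$ to $\int f^2\diff\lambda$.
\end{proof}

\begin{rmk}[The diagonal of the Hessian]\label{rmk:hess}
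For a point cloud, let $\sigma_{ij}=\1\{k_{r_\mu}(x_i,x_j)\ge0\}$. The Newton Hessian at the optimum is a multiple of $\diag(\sigma\1)+\sigma$, and \citet[Section~3.2]{mz} work with $\diag(\sigma\1)$. Taking $\omega=\mu$, $r=s=r_\mu$ and $a=\sigma$ shows that, for all $N$ and $\eps$,
\[
c\,\diag(\sigma\1)\preceq\diag(\sigma\1)+\sigma\preceq2\diag(\sigma\1).
\]
\end{rmk}

Set $P=(\Id-A)/2$. By Proposition~\ref{prop:gap}, there is $\theta=\theta(D)\in(0,1)$ such that
\begin{equation}\label{eq:neumann}
\|P\|_{L^2(\lambda)\to L^2(\lambda)}\le\theta,\qquad(\Id+A)^{-1}=\frac12\sum_{l\ge0}P^l .
\end{equation}

\subsection{Propagation across scales}

The inverse of a well-conditioned sparse matrix decays exponentially \citep{dms}. This gives decay in $L^2(\lambda)$ only. It does not give a pointwise bound, because the $\lambda$-measure of the points within a few edges of $x$ is not controlled, and neither are their bandwidths. We therefore show that the chain $A$ rarely reaches large scales.

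In the next two lemmas, $\jb y=1+\|y-x\|$ and we suppose that $\rho(x)\le1$, so that $\rho\le\jb\cdot$. We fix a Borel function $g$ with
\begin{equation}\label{eq:g}
0\le g\le1,\qquad\int g\diff\lambda\le1,\qquad g=0\text{ outside }B(x,2).
\end{equation}

\begin{lem}\label{lem:drift}
For $\beta\in[1,2)$ and $\zeta\in(0,1]$, there is $C'=C'(D,\beta,\zeta)$ such that $\int(A^lg)\jb\cdot^\beta\diff\lambda\le C'(1+\zeta)^l$ for all $l\ge0$.
\end{lem}

\begin{proof}
Let $\Omega_\kappa=\{\rho\ge\kappa\jb\cdot\}$. By \eqref{eq:pack},
\begin{equation}\label{eq:shell}
\omega\big(\Omega_\kappa\cap\{M\le\jb\cdot<2M\}\big)\le C(D,\kappa)\,M^{-2}\qquad(M>0).
\end{equation}
Choose $\kappa\le1/8$ with $(\frac{1+\kappa}{1-\kappa})^2\le1+\zeta/2$. Let $U=8\jb\cdot^\beta$ on $\Omega_\kappa$ and $U=\jb\cdot^\beta$ elsewhere.

Suppose that $a(y,z)>0$. If $z\notin\Omega_\kappa$, then \eqref{eq:edge} gives $(1-\kappa)\jb z\le\jb y+\rho(y)$. The right side is at most $(1+\kappa)\jb y$ if $y\notin\Omega_\kappa$, and at most $2\jb y$ otherwise. In both cases $U(z)\le(1+\zeta/2)U(y)$. If $z\in\Omega_\kappa$ and $\jb z\le\jb y/8$, then $U(z)\le U(y)$. By \eqref{eq:shell} and $\beta<2$, the $\omega$-integral of $U$ over the remaining points $z$ is at most $C'\jb y^{\beta-2}$. Therefore
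\[
AU\le(1+\zeta/2)U+C'\jb\cdot^{\beta-2}/m .
\]
Since $1/m\le C\rho^2$, the last term is at most $\zeta U/2$ outside $\Omega_{\kappa'}$, for a small $\kappa'=\kappa'(D,\beta,\zeta)$. Thus $AU\le(1+\zeta)U+C'\1_{\Omega_{\kappa'}}/m$. Reversibility and $0\le A^lg\le1$ now give
\[
\int(A^{l+1}g)U\diff\lambda\le(1+\zeta)\int(A^lg)U\diff\lambda+C'\omega(\Omega_{\kappa'}).
\]
Here $\omega(\Omega_{\kappa'})\le C'$ by \eqref{eq:shell}, and $\int gU\diff\lambda\le72$. Iterating proves the lemma.
\end{proof}

\begin{lem}\label{lem:green}
There are $\gamma,c_1>0$, depending only on $D$, such that
\[
\int|P^lg|\,\big(\jb\cdot^\gamma+\rho^{-1}\big)\diff\omega\le Ce^{-c_1l}\qquad(l\ge0).
\]
\end{lem}

\begin{proof}
Let $q=D+5$, $\gamma=1/(2q)$, $\beta=2-\gamma$ and $w=(\jb\cdot^\gamma+\rho^{-1})/m$. By H\"older's inequality, the integral $\int|P^lg|w\diff\lambda$ in the statement is at most
\[
\Big(\int|P^lg|\jb\cdot^\beta\diff\lambda\Big)^{1-\frac4{3q}}
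\Big(\int|P^lg|^4\diff\lambda\Big)^{\frac1{3q}}
\Big(\int w^q\jb\cdot^{-\beta(q-4/3)}\diff\lambda\Big)^{\frac1q}.
\]
We have $|P^lg|\le2^{-l}(\Id+A)^lg\le1$. Hence the first integral is at most $C'(1+\zeta)^l$ by Lemma~\ref{lem:drift}. The second is at most $\|P^lg\|^2_{L^2(\lambda)}\le\theta^{2l}$.

For the third, $1/m\le C\rho^2$ and $\rho\le\jb\cdot$ give $w^qm\le C\jb\cdot^{q+1/2}\rho^{q-2}$. For $M\ge1$, applying \eqref{eq:pack} with $h=M,M/2,M/4,\dots$ gives
\[
\int_{\{\jb\cdot<2M\}}\rho^{q-2}\diff\omega\le C\sum_hh^{D+3}(M/h)^Dh^{-2}\le CM^{q-4}.
\]
The shell $\{M\le\jb\cdot<2M\}$ therefore contributes at most $CM^{2q-7/2-\beta(q-4/3)}\le CM^{-1/3}$. Summing over $M=1,2,4,\dots$ bounds the third integral by $C$. It remains to choose $\zeta$ with $(1+\zeta)\theta^{2/(3q)}<1$.
\end{proof}

We next express $f(x)$ through $\HC f$. Rescale so that $\rho(x)=1$, and put $m_0=b(x)+\int_{\{\rho\le K\}}a(x,\cdot)\diff\omega$. By \eqref{eq:low} and \eqref{eq:up}, $m_0\ge c$ and $m(x)\le m_0+C\le Cm_0$. Split the neighbours of $x$ by scale:
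\[
Y_0=\{\rho\le1\},\qquad Y_i=\{2^{i-1}<\rho\le2^i\}\quad(i\ge1),\qquad g_i=\frac{a(x,\cdot)\1_{Y_i}}{m_0\,m}.
\]
Then $g_i\le C4^i$, $\int g_i\diff\lambda\le C4^{-i}$, and $g_i$ vanishes outside $B(x,2^{i+1})$. Rescaling by $2^i$ multiplies $\omega$ and $m$ by $4^i$, multiplies $\lambda$ by $16^i$, and leaves $A$ unchanged. In the new units $g_i/(C4^i)$ satisfies \eqref{eq:g}. Lemma~\ref{lem:green}, written in the original units, gives
\begin{equation}\label{eq:gi}
\int|P^lg_i(y)|\Big(\big(1+2^{-i}\|y-x\|\big)^\gamma+\frac{2^i}{\rho(y)}\Big)\diff\omega(y)\le Ce^{-c_1l}.
\end{equation}
Let $G_i=\frac12\sum_lP^lg_i$. By \eqref{eq:neumann} and reversibility,
\[
\frac1{m_0}\int_{Y_i}a(x,\cdot)f\diff\omega=\int g_if\diff\lambda=\int G_i\,\HC f\diff\omega .
\]
Let $2^j\ge K$. In the formula for $\HC f(x)$, expand $F(x,z)=f(x)+f(z)$ on $\{\rho\le2^j\}$. The resulting coefficient of $f(x)$, including the loop, is at least $m_0$. Hence
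\begin{equation}\label{eq:rep}
|f(x)|\le C\frac{|\HC f(x)|}{m(x)}+C\int_{\{\rho>2^j\}}|(aF)(x,\cdot)|\diff\omega+\sum_{i=0}^j\int|G_i|\,|\HC f|\diff\omega .
\end{equation}

\subsection{Pointwise validity of approximate potentials}

Define the residual $\res=|1-\Sigma_r^\omega|+|1-\Sigma_s^\omega|$. Let $\mathsf n(y)\in\{0,1,\dots,\infty\}$ be the distance from $x$ to $y$ in the graph on $E$ whose edges are the pairs with $\max(k_r,k_s)>0$.

\begin{prop}\label{prop:master}
Under Assumption~\ref{as:1}, for every $T\ge2$,
\[
\frac{|r(x)^2-s(x)^2|}{\rho(x)^2}\le\frac CT+C\log T\ \sup_{y\in E}\ e^{-c\,\mathsf n(y)}\Big(1+\frac{\|y-x\|}{T\rho(x)}\Big)^{-c}\res(y).
\]
\end{prop}

\begin{proof}
The left side is at most $1$, so the cases $\omega=0$ and $T<K$ are trivial. Rescale so that $\rho(x)=1$, and choose $j$ with $2^j\le T<2^{j+1}$. Take $f=r^2-s^2$, so that $F=k_r-k_s$, and
\[
a=\frac{[k_r]_+-[k_s]_+}{k_r-k_s},
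\]
with $a=\1\{k_r>0\}$ where $k_r=k_s$. Assumption~\ref{as:2} holds because $|f|\le\rho^2$, and $a>0$ exactly on the edges of the graph. Moreover $\HC f=\Sigma^\omega_r-\Sigma^\omega_s+2bf\rho^{-2}$, so $|\HC f|\le3\res$.

Let $S$ be the supremum in the statement, with $c=\min(\gamma,c_1/2)$. The first term of \eqref{eq:rep} is at most $CS$. Since $|aF|\le[k_\rho]_+$, the second is at most $C/T$ by \eqref{eq:up}. By induction on $l$, the function $P^lg_i$ vanishes where $\mathsf n>l+1$. Where it does not vanish, and for $i\le j$, we thus have
\[
\res(y)\le Se^{c(l+1)}\big(1+2^{-i}\|y-x\|\big)^\gamma .
\]
Summing \eqref{eq:gi} over $l$ shows that each of the last $j+1\le C\log T$ terms is at most $CS$.
\end{proof}

Taking $\omega=\mu$, $r=r_\mu$ and $T=1/\eta$ gives the following error bound. It applies in particular to a constant trial potential.

\begin{cor}\label{cor:res}
Let $\mu$ have compact $D$-doubling support, and let $s$ be positive and $1$-Lipschitz. If $|\Sigma^\mu_s-1|\le\eta$ on $\spt\mu\cup\{x\}$, with $0<\eta\le1/2$, then
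\[
|r_\mu(x)^2-s(x)^2|\le C\eta\log(1/\eta)\max(r_\mu(x),s(x))^2 .
\]
\end{cor}

To handle displacements of the points, we need a second consequence of \eqref{eq:rep}.

\begin{lem}\label{lem:one}
Under Assumptions~\ref{as:1} and~\ref{as:2}, $A\rho\le C\rho$. If $f$ is bounded and $|\HC f|\le\delta\,m\rho$ on $E$, then $|f(x)|\le C\delta\rho(x)$.
\end{lem}

\begin{proof}
Splitting the neighbours of $y$ at the level $\rho(y)/2$ and using \eqref{eq:up} gives $A\rho\le\rho/2+C/(m\rho)\le C\rho$. Rescale so that $\rho(x)=1$. From $G_i=g_i-AG_i$ and reversibility,
\[
\int|G_i|\rho\diff\lambda\le\int g_i\rho\diff\lambda+\frac12\int|G_i|\rho\diff\lambda+C\int\frac{|G_i|}\rho\diff\omega .
\]
All terms are finite. The first term on the right is at most $C2^{-i}$, and so is the last by \eqref{eq:gi}. Hence $\int|G_i||\HC f|\diff\omega\le\delta\int|G_i|\rho\diff\lambda\le C\delta2^{-i}$. Apply \eqref{eq:rep} with $2^j\ge\max(K,\max_E\rho)$.
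\end{proof}

\section{Locality and stability of graphs based on QOT}\label{sec:main}

\subsection{Modifying distant data}

Given a point $x$, let $\mathcal G_\mu$ be the graph on $\spt\mu\cup\{x\}$ whose edges are the pairs with $k_{r_\mu}>0$.

\begin{thm}\label{thm:local}
\textup{(a)} Every nonzero locally finite measure $\mu$ on $\R^p$ has exactly one bandwidth $r_\mu$. If $\mu_j\to\mu$ vaguely, then $r_{\mu_j}\to r_\mu$ locally uniformly.

\textup{(b)} Let $\mu,\nu$ be two such measures, with $D$-doubling supports, which coincide outside a closed set $Z$. Let $x\in\R^p$ and $R=\operatorname{dist}(x,Z)$, and let $n$ be the distance from $x$ to $Z$ in $\mathcal G_\mu\cup\mathcal G_\nu$. With $\rho=\max(r_\mu,r_\nu)$,
\begin{equation}\label{eq:local}
\frac{|r_\mu(x)^2-r_\nu(x)^2|}{\rho(x)^2}\le Ce^{-cn}\Big(1+\frac R{\rho(x)}\Big)^{-c}.
\end{equation}

\textup{(c)} There is $C_0=C_0(D)$ such that, if $R>C_0r_\mu(x)$ in \textup{(b)}, then $|r_\nu(x)/r_\mu(x)-1|\le Ce^{-cn}(r_\mu(x)/R)^c$.
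\end{thm}

\begin{proof}
We first prove (b) for arbitrary bandwidths $r$ of $\mu$ and $s$ of $\nu$. Infinite values of $n$ and $R$ are allowed. Rescale so that $\rho(x)=1$, and recall that $\rho\le\jb\cdot$. For $M\ge1$, let $\omega$ be the common restriction of $\mu$ and $\nu$ to $B(x,M)\setminus Z$. Assumption~\ref{as:1} holds by Lemma~\ref{lem:lip}. The residual is the mass sent to the discarded region, so
\[
\res\le\res_Z+\res_{\R^p\setminus B(x,M)},\qquad\res_V(y):=\int_V[k_r(y,\cdot)]_+\diff\mu+\int_V[k_s(y,\cdot)]_+\diff\nu\le2 .
\]
If $\jb y\le(1+R)/3$, then $\operatorname{dist}(y,Z)\ge2(1+R)/3\ge2\rho(y)$, and \eqref{eq:tail} applies to both integrals in $\res_Z(y)$. The complement of the ball is treated in the same way. Thus, for all $y\in E$,
\[
\res_Z(y)\le C\min\Big(1,\frac{\jb y}{1+R}\Big),\qquad\res_{\R^p\setminus B(x,M)}(y)\le C\min\Big(1,\frac{\jb y}M\Big).
\]
If $\res_Z(y)>0$, then $y$ has a neighbour in $Z$, so $\mathsf n(y)\ge n-1$.

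Let $c\le1$ be the exponent of Proposition~\ref{prop:master}, and set $\eta=e^{-cn}(1+R)^{-c}$. We have $\min(1,t)\le t^c$ and $(1+\|y-x\|/T)^{-c}\le T^c\jb y^{-c}$. The supremum in that proposition is therefore at most $CT(\eta+M^{-c})$. Letting $M\to\infty$ gives
\[
|r(x)^2-s(x)^2|\le C/T+CT^2\eta\qquad(T\ge2).
\]
Take $T=2\eta^{-1/3}$, or let $T\to\infty$ if $\eta=0$. This proves (b).

With $\nu=\mu$, $Z=\emptyset$ and $D=3p$, part (b) gives uniqueness. Lemma~\ref{lem:exist} then gives the rest of (a).

For (c), use \eqref{eq:tail} to choose $C_0$ such that $B=B(x,C_0r_\mu(x))$ contributes at least $1/2$ to \eqref{eq:main}. On $B$ we have $k_{r_\mu}(x,\cdot)\le Cr_\mu(x)^2$, so $\nu(B)=\mu(B)\ge c\,r_\mu(x)^{-2}$. By \eqref{eq:upper}, $r_\nu(x)\le Cr_\mu(x)$. Hence $\rho(x)\le Cr_\mu(x)$, and (c) follows from (b).
\end{proof}

\begin{rmk}[Solutions on the support]
The proof of (b) uses \eqref{eq:main} only at $x$ and on the supports. By Lemma~\ref{lem:lip}, the square root of a solution on $\spt\mu$ extends to a positive $1$-Lipschitz function on $\R^p$. Uniqueness therefore also holds when the equation is imposed on $\spt\mu$ alone.
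\end{rmk}

\begin{rmk}[Bounded bandwidths]
If each bandwidth is at most $h$ on the vertices of its graph, then $n\ge R/(2h)$. The bound \eqref{eq:local} is then at most $Ce^{-cR/h}$. No lower bound on the bandwidths is needed.
\end{rmk}

\subsection{Moving the points}

\begin{thm}\label{thm:lip}
Let $\{x_i\}_{i=1}^N\subset\R^p$ and $\{x_i'\}_{i=1}^N\subset\R^{p'}$ be $D$-doubling. Let $\mu=\sum_iw_i\delta_{x_i}$ and $\mu'=\sum_iw_i\delta_{x_i'}$, with weights $w_i\ge0$ not all zero. Then
\[
\max_i|r_\mu(x_i)-r_{\mu'}(x_i')|\le C\max_{i,j}\big|\|x_i-x_j\|-\|x_i'-x_j'\|\big| .
\]
If $\mu,\nu$ are nonzero measures on $\R^p$ with equal finite mass and compact $D$-doubling supports, then
\[
\sup_{x\in\R^p}|r_\mu(x)-r_\nu(x)|\le C\,W_\infty(\mu,\nu).
\]
\end{thm}

\begin{proof}
Let $\delta$ be the maximum on the right of the first inequality. Merge the labels that have the same pair $(x_i,x_i')$. For $t\in[0,\pi/2]$, consider the classical interpolation
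\[
z_i(t)=(x_i\cos t,\ x_i'\sin t)\in\R^{p+p'},\qquad\mu_t=\sum_iw_i\delta_{z_i(t)} .
\]
The points $z_i(t)$ lie in a product of two $D$-doubling sets, which is $4D$-doubling. They are distinct for $0<t<\pi/2$. Each distance $\ell_{ij}(t)=\|z_i(t)-z_j(t)\|$ is $\delta$-Lipschitz in $t$. Indeed, if $\ell_0,\ell_1$ are its end values, then $\ell\dot\ell=(\ell_1^2-\ell_0^2)\sin t\cos t$, while $(\ell_0+\ell_1)\sin t\cos t\le\ell$ by the Cauchy--Schwarz inequality. By Theorem~\ref{thm:local}(a), $r_i(t)=r_{\mu_t}(z_i(t))$ is continuous, with end values $r_\mu(x_i)$ and $r_{\mu'}(x_i')$.

Fix $t\in(0,\pi/2)$ and write $k_{ij}=r_i^2+r_j^2-\ell_{ij}^2$. For $t'$ near $t$, let $a_{ij}$ be the divided difference of $[\cdot]_+$ between $k_{ij}(t)$ and $k_{ij}(t')$, with the same convention as before. By continuity, $a_{ij}=1$ where $k_{ij}(t)>0$ and $a_{ij}=0$ where $k_{ij}(t)<0$. Assumptions~\ref{as:1} and~\ref{as:2} thus hold with $\omega=\mu_t$, $r=s=r_{\mu_t}$ and $x$ any of the points $z_i(t)$. In this case $b=0$.

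Put $f_i=r_i(t')^2-r_i(t)^2$. Subtracting the constraints at $t$ and $t'$ gives
\[
(\HC f)_i=\sum_jw_ja_{ij}\big(\ell_{ij}(t')^2-\ell_{ij}(t)^2\big).
\]
Suppose also that $\delta|t'-t|\le\min_ir_i(t)$. By \eqref{eq:edge}, when $a_{ij}>0$ the bracket is at most $3\delta|t'-t|(r_i(t)+r_j(t))$ in absolute value. Hence $|\HC f|\le3\delta|t'-t|\,m(\rho+A\rho)$, and Lemma~\ref{lem:one} yields
\[
|r_i(t')-r_i(t)|\le|f_i|/r_i(t)\le C\delta|t'-t| .
\]
The continuous function $r_i$ has Dini derivatives bounded by $C\delta$ on $(0,\pi/2)$, so it is $C\delta$-Lipschitz. This proves the first inequality.

For the second, approximate a $W_\infty$-optimal coupling weakly by finitely supported measures carried by its support. Add the pair $(x,x)$ with weight zero. The two resulting clouds are $(D+1)$-doubling, and $\delta\le2W_\infty(\mu,\nu)$. Apply the first inequality and pass to the limit with Theorem~\ref{thm:local}(a).
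\end{proof}

The function $r_\mu$ is thus $1$-Lipschitz in space and Lipschitz in the measure. In this it resembles the distance to a measure of \citet{ccm}, for which such properties follow from an explicit formula.

\subsection{Random samples at the critical scaling}

Let $\mathcal M\subset\R^p$ be a closed smooth submanifold of dimension $d$. Let $X_1,\dots,X_N$ be independent, with a continuous density $\varphi$ on $\mathcal M$. As in \citet{mz}, add a fixed point $X_0=x_0$, and suppose that $\varphi(x_0)>0$. Let $u^\star$ be the exact potential of these $N+1$ points, and let $W=(N+1)\pi^\star$.

\begin{cor}\label{cor:poisson}
Suppose that $\eps N^{2/d-1}\to\alpha\in(0,\infty)$. Let $\Pi$ be a Poisson process of intensity $\varphi(x_0)$ on the linear space $T_{x_0}\mathcal M$, and let $\xi=(\delta_0+\Pi)/(2\alpha)$. Then, jointly in distribution,
\[
2N^{2/d}u^\star(x_0)\longrightarrow r_\xi(0)^2,\qquad\sum_{j=0}^NW_{0j}\,\delta_{N^{1/d}(X_j-x_0)}\longrightarrow[k_{r_\xi}(0,\cdot)]_+\,\xi ,
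\]
where probability measures carry the weak topology. The variable $r_\xi(0)$ is not almost surely constant.
\end{cor}

\begin{proof}
Centre $\frac{N+1}{2\eps}\sum_j\delta_{X_j}$ at $x_0$ and rescale it by $N^{-1/d}$. By the Poisson limit theorem for binomial processes, it converges in distribution to $\xi$ in the vague topology. Theorem~\ref{thm:local}(a) shows that $\mu\mapsto(r_\mu(0),[k_{r_\mu}(0,\cdot)]_+\mu)$ is continuous. Here we use that vague convergence of probability measures to a probability measure is weak convergence. The continuous mapping theorem gives the limits.

If $\Pi$ has no point in a large ball around $0$, then Theorem~\ref{thm:local}(c), with $\mu=\delta_0/(2\alpha)$, shows that $r_\xi(0)^2$ is close to $\alpha$. If $\Pi$ has $j$ points in $B(0,h)$, then \eqref{eq:upper} gives $r_\xi(0)^2\le h^2+2\alpha/j$. All these events have positive probability.
\end{proof}

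At this scaling, therefore, no deterministic ansatz for the potential is correct to first order.

\section{Equispaced points and other explicit configurations}\label{sec:ex}

\subsection{The rates of decay}

For $\mu=\frac14\sum_{j\in\mathbb Z}\delta_j$ we have $r_\mu=1$ on $\mathbb Z$. Let $\nu$ be obtained by deleting the negative integers. If only consecutive points are joined, the constraints are $3v_0+v_1=5$ and $v_{j-1}+4v_j+v_{j+1}=6$ for $j\ge1$. They are solved by
\[
v_j=1+\frac{\sqrt3-1}2\,(\sqrt3-2)^j .
\]
These values lie in $[0.9,1.4]$, so the edges are as assumed, and $r_\nu(j)^2=v_j$ by uniqueness. The deletion is felt at every point, and the decay in $n$ is exactly exponential.

Next let $\mu=\frac12\delta_0$, so that $r_\mu(0)=1$. Let $\nu=\mu+w\delta_R$ with $w=1/(4R^2)$, and put $\kappa=(1+R^2)/(1+R^2+w)$. Direct substitution gives $r_\nu(0)^2=1-\kappa w$ and $r_\nu(R)^2=(2-\kappa)R^2$. One outlier thus has an influence of order $R^{-2}$. The decay in $R$ cannot be faster than polynomial in general.

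\subsection{Dependence on the dimension}

\citet{abv} construct binary linear codes of lengths $p\to\infty$ with $M\ge e^{c_0p}$ words of minimum weight $\Delta$, where $c_0>0$ is absolute. We may take $\Delta$ odd. If it is even, delete a coordinate at which at least $M/p$ of these words equal $1$, and decrease $c_0$.

View such a code as a subset of $\R^p$, and give each word the mass $w=(\Delta+\frac12+\frac M2)^{-1}$. Let $\chi=\pm1$ be the parity of the weight of a word, and let $v_t=\frac\Delta2+\frac14+t\chi$ for $0\le t\le\frac18$. Two distinct words are joined exactly when their Hamming distance is $\Delta$. They then have opposite parities, and the row sums of $v_t$ equal $1+2tw\chi$. So $v_0$ is the exact solution. The function $\sqrt{v_{1/8}}$ is $1$-Lipschitz and has residual at most $1/(2M)$, yet its relative error is at least of order $1/p$. Testing with $\chi$ also shows that $c\le2/(M+1)$ in Remark~\ref{rmk:hess}. Since we may take $D=3p$, the constants of Proposition~\ref{prop:gap} and Corollary~\ref{cor:res} must deteriorate at least exponentially in $D$.

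\subsection{The logarithm in the error bound}

Let $e_0,\dots,e_J$ be orthonormal, with $J\ge1$, and let $z_j=2^je_j$. This set is $2$-doubling. Put $v_0=1$ and $v_j=4^j-2$ for $j\ge1$, and let $\mu=\sum_j\delta_{z_j}/(2v_j)$. Then no two of the $z_j$ are joined, $r_\mu(z_j)^2=v_j$ and $r_\mu(0)^2=2$.

Let $\eta=4^{-J}$, and obtain $\nu$ by dividing the masses of $z_1,\dots,z_J$ by $1+\eta$. The points remain isolated, and $s=r_\nu$ satisfies $|\Sigma_s^\mu-1|\le\eta$. Writing $s(0)^2=2-t$, the constraint at the origin shows that $t\ge0$ and
\[
\frac t2=\sum_{j=1}^J\frac{[\eta v_j-t]_+}{2(1+\eta)v_j}\ge\frac{J\eta}{2(1+\eta)}-\frac t3 .
\]
Hence $t\ge J\eta/3$, and the order $\eta\log(1/\eta)$ in Corollary~\ref{cor:res} is attained.

\subsection{The role of the diagonal}

Our results concern the problem of \citet{mz}, in which a point may keep part of its mass. \citet{zmms} forbid this, which removes the term $y=x$ from \eqref{eq:main}. For $\mu=\frac12\sum_{j\in\mathbb Z}\delta_j$, the modified equation is solved by $v_j=1+(-1)^jt$ for every $|t|<1$. The graph is now bipartite, and Theorem~\ref{thm:local} fails for that variant.

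\end{document}
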